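# The Factorial Cost of Directed Networks in Sampled-Data and Event-Triggered Cooperative Robust Output Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the linear time-invariant distributed regulators of Liu and Huang must sample on the worst unweighted digraph with $N$ followers. The agents are minimum phase and may have a real unstable pole. The digraph is known, and all agents use the same control law of order $n$. We first show that the largest feasible sampling period is $(N!)^{-(1+o(1))\ln n/n}$, where $N\to\infty$ and then $n\to\infty$. We then show that the period is $\exp(-N^{1/2+o(1)})$ when the order is unrestricted. If the input gains are uncertain, the period remains factorially small at any fixed order even when every agent has its own law. The same upper bounds apply to the inter-event time of any event-triggered implementation whose guarantees survive additional updates. Finally, we evaluate the obstruction on an example.

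## 1 Introduction

An event-triggered design is useful only if the time it guarantees between updates is long enough to implement. Liu and Huang [1] solved the cooperative robust practical output regulation problem for uncertain linear minimum-phase agents on any connected digraph. Their control law is a sampled version of the regulator of Su and Huang [2]. It uses only relative outputs, its matrices are common to all agents, and its order does not depend on the network. They proved that the inter-event times are positive, but did not study how these times depend on the number $N$ of followers.

Later work has mainly supplied further designs. In [3], periodic event triggering is combined with a distributed observer for agents with known models. The communication period can then be long, but neighbors must exchange observer states. Reference [4] gives design conditions for uncertain discrete-time agents that exchange no controller states.

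Several limitations are also known. References [5,6] exhibit families of graphs on which no fixed gain achieves synchronization, so they concern gains that are not retuned for the graph. The closest result is that of You and Xie [7]. For discrete-time single-input agents with a common static gain on an undirected graph, it bounds the tolerable instability by the ratio of the extreme nonzero Laplacian eigenvalues. It does not cover dynamic laws, which can exploit the gaps between the eigenvalues.

In this paper, we allow every law of the form used in [1], designed with full knowledge of the digraph. For agents that may have a real unstable pole, we obtain three results.

First, at order $n$, the best sampling period on the worst digraph is $(N!)^{-(1+o(1))\ln n/n}$, as $N\to\infty$ and then $n\to\infty$ (Theorem 4.1). The obstruction needs no uncertainty, whereas the matching design is robust and handles heterogeneous agents of any common relative degree. The factor $\ln n$ comes from digraphs with many separated time scales, all of which compete for the same controller states.

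Second, no order gives a period that is only polynomially small. The best worst-case period over all orders is $\exp(-N^{1/2+o(1)})$ (Theorem 4.2).

Third, when the input gains are uncertain, tuning each agent separately can at best remove the factor $\ln n$ from the exponent (Theorem 4.3).

Proposition 3.1 transfers the upper bounds on the period to event-triggered designs that tolerate additional updates, as the analysis in [1] does.

Some of our ingredients are borrowed. Digraphs with factorially slow random walks appear in [8,9]. The use of conformal maps to bound gain margins is due to Tannenbaum [10]. Relative gains were introduced by Bristol [11] and linked to input uncertainty in [12]. The delta form of a sampled system is treated in [13].

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|\cdot\|_\infty$ is the maximum absolute row sum. We write $\mathrm j=\sqrt{-1}$ and $\ell_m=\sum_{k=1}^m1/k$. The positive constants $c,c_1,c_2,\dots$ and those in $O(\cdot)$ depend only on the fixed data of Section 2. They do not depend on $N$, the digraph, the order or the period.

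## 2 Problem formulation and preliminaries

As in [1], the followers $i=1,\dots,N$ are

$$
\begin{aligned}
\dot z_i&=A_{1i}z_i+A_{2i}\xi_{1i}+E_{0i}v,\\
\dot\xi_{ki}&=\xi_{(k+1)i},\qquad k=1,\dots,r-1,\\
\dot\xi_{ri}&=A_{3i}z_i+\sum_{k=1}^rc_{ki}\xi_{ki}+E_{ri}v+b_iu_i,\qquad y_i=\xi_{1i}.
\end{aligned}\tag{1}
$$

The leader is $\dot v=Sv$, $y_0=Fv$, and the errors are $e_i=y_i-y_0$.

Each follower has dimension $d$. Its coefficients, called its *model*, range over a compact set $\mathbb A$, independently of the other followers. We write $(A,B,C)$ for the state, input and output matrices of a model. The row $F$ ranges over a compact set, and $v(0)$ ranges over a compact set containing $0$. These sets, the matrix $S$ and an accuracy $\epsilon>0$ are fixed as $N$ grows. Let $l$ be the degree of the minimal polynomial of $S$.

The network is a digraph on $\{0,\dots,N\}$ without loops. Put $\bar a_{ij}=1$ if $j$ is a neighbor of $i$, and $\bar a_{ij}=0$ otherwise. Follower $i$ measures $e_{vi}=\sum_j\bar a_{ij}(y_i-y_j)$. Thus $e_v=He$, where $h_{ii}=\sum_{j=0}^N\bar a_{ij}$ and $h_{ij}=-\bar a_{ij}$ for $i\ne j$.

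The control laws of [1] have the form

$$
\begin{aligned}
u_i(t)&=F_1\eta_i(t_k^i)+F_2\zeta_i(t_k^i),\\
\dot\eta_i(t)&=G_1\eta_i(t)+G_2\eta_i(t_k^i)+G_3\zeta_i(t_k^i),\\
\dot\zeta_i(t)&=G_4\zeta_i(t)+G_5e_{vi}(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i).
\end{aligned}\tag{2}
$$

The *order* of (2) is $\dim\eta_i+\dim\zeta_i$, and $\eta_i$ may be absent. The updates are generated by

$$
t_{k+1}^i=\inf\{t>t_k^i: h_i(\tilde e_{vi},\tilde\eta_i,\tilde\zeta_i,e_{vi},\zeta_i,t)\ge\delta\},\qquad t_0^i=0,\tag{3}
$$

where a tilde denotes the last sample minus the current value. The choice $h_i=\delta\cos(2\pi t/\tau)$ gives the periodic updates $t_k^i=k\tau$.

**Problem 1.** Given the digraph, find a law (2) and a mechanism (3) such that, for all admissible data and all initial states,

a) the solution exists and is bounded on $[0,\infty)$;

b) $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.

We use the three assumptions of [1] and one more.

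**Assumption 1.** The eigenvalues of $S$ are semisimple and lie on the imaginary axis.

**Assumption 2.** Every model in $\mathbb A$ has $A_1$ Hurwitz and $b>0$.

**Assumption 3.** The digraph has a spanning tree rooted at node $0$.

**Assumption 4.** For some model in $\mathbb A$, called nominal, $A$ has a real eigenvalue $p>0$.

Under Assumption 3, $H$ is a nonsingular M-matrix, so $H^{-1}$ is entrywise nonnegative. The entries of $H$ are integers, and its absolute row and column sums are at most $2N$. Hence

$$
|\det H|\ge1,\qquad \|H\|\le2N.\tag{4}
$$

For a given digraph, take the supremum of all $\tau$ for which some law of order at most $n$ solves Problem 1 with $t_k^i=k\tau$, with $\sup\emptyset=0$. Let $T_n(N)$ be the minimum of this supremum over all digraphs with $N$ followers that satisfy Assumption 3. Define $T_\infty(N)$ in the same way, with no restriction on the order.

With periodic updates and $v=0$, the sampled closed loop is linear and time invariant. We say that a law *tolerates* the period $\tau$ if, for every choice of models, this system has no eigenvalue of modulus greater than one. Property a) implies tolerance, and our negative results use nothing else.

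## 3 The existing result

The main theorem of [1] can be summarized as follows.

**Lemma 3.1 ([1]).** Under Assumptions 1–3, Problem 1 is solved by a law (2) of order $l+r$ with suitable gains, and the mechanism (3) with

$$
h_i=\tilde e_{vi}^2+\|\tilde\eta_i\|^2+\|\tilde\zeta_i\|^2-\bar\sigma(\|\zeta_i\|^2+e_{vi}^2)-\beta e^{-\alpha t},
$$

for suitable $\bar\sigma,\beta,\alpha,\delta>0$. On every compact set of initial states, the inter-event times are at least some $\tau_d>0$.

The proof in [1] uses two facts about the update times. One is that $h_i\le\delta$ at all times. The other is that the sampling error must grow from $0$ to at least $\sqrt\delta$ before an update is demanded. Neither is affected by inserting more updates, which suggests the following notion.

Consider runs in which each agent updates whenever (3) demands it, and possibly at other times as well. We say that a design *guarantees the inter-event time $\tau_d$* if there is a ball of initial states, centered at the origin, with the following property. For $v=0$ and every choice of models, every such run from the ball is bounded, and every demanded update comes at least $\tau_d$ after the previous update of the same agent.

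**Proposition 3.1.** If a design guarantees the inter-event time $\tau_d$, then its control law tolerates every period $\tau<\tau_d$.

*Proof:* Insert an update of every agent at each multiple of $\tau$. A demanded update would come within $\tau<\tau_d$ of the previous one, so none occurs. The run is therefore the periodically sampled solution. It is bounded for all initial states in a ball, which excludes eigenvalues of modulus greater than one. $\square$

Every upper bound on tolerated periods below is thus also an upper bound on $\tau_d$.

## 4 Main Result

We begin with the obstruction. Each gap between real eigenvalues of $H$ costs either controller states or sampling rate.

**Lemma 4.1.** Let Assumption 4 hold. Suppose that $H$ has eigenvalues $0<\lambda_1<\dots<\lambda_{m+1}$ with $\lambda_{i+1}\ge4e^{g_i}\lambda_i$ and $g_i>0$. If a law (2) of order at most $n$ tolerates $\tau$, then

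$$
\ln\coth\frac{p\tau}2\ \ge\ \frac{\big(\sum_{i=1}^m\sqrt{g_i}\big)^2}{n+d+2m}-m\ln2-2\ln(n+d+1).\tag{5}
$$

*Proof:* Let all followers be nominal, and put $z_p=e^{p\tau}$. At the sampling instants, (2) is a discrete-time system $(A_K,B_K,C_K)$. Let $B_d=\int_0^\tau e^{At}B\,dt$. Triangularizing $H$ shows that, for every eigenvalue $\lambda$ of $H$, all roots of

$$
\chi_\lambda(z)=\det\begin{bmatrix}zI-e^{A\tau}&-B_dC_K\\-\lambda B_KC&zI-A_K\end{bmatrix}=q(z)+\lambda\varphi(z)\tag{6}
$$

lie in the closed unit disc. The dependence on $\lambda$ is affine because $B_KC$ has rank at most one. Here $q$ is monic, $\deg\varphi<\deg q\le n+d$ and $q(z_p)=0$. After multiplying by a power of $z$, we may assume that $\deg q=2\nu$ with $\nu=\lceil(n+d)/2\rceil$.

*Step 1: ordered coefficient ratios.* Write

$$
\chi_\lambda(z_p+s)=\sum_{j=0}^{2\nu}a_j(\lambda)s^j,\qquad \rho_k(\lambda)=\frac{a_{2k-2}(\lambda)}{a_{2k}(\lambda)},\quad k=1,\dots,\nu.
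$$

Each $a_j$ is affine in $\lambda$, with $a_0=\lambda\varphi(z_p)$ and $a_{2\nu}=1$.

For $\lambda=\lambda_i$, this polynomial in $s$ is real and Hurwitz, so its coefficients are positive. By the Hermite–Biehler theorem, $\sum_ka_{2k}x^k$ has only real roots. By Newton's inequalities, $a_{2k}^2\ge a_{2k-2}a_{2k+2}$. Hence

$$
\rho_1(\lambda_i)\le\dots\le\rho_\nu(\lambda_i).\tag{7}
$$

The roots in $s$ have moduli in $[z_p-1,z_p+1]$. Vieta's formulas therefore give $\rho_\nu(\lambda_i)\le2\nu^2(z_p+1)^2$ and $1/\rho_1(\lambda_i)\le2\nu^2(z_p-1)^{-2}$.

On $[\lambda_1,\lambda_{m+1}]$, each $\rho_k$ is a ratio of positive affine functions and is thus monotone. So, for $\lambda$ in this interval and all $k$, the values $\ln\rho_k(\lambda)$ lie in one interval of length $2L$, where

$$
L=\ln\big(2\nu^2\coth(p\tau/2)\big).
$$

*Step 2: growth of the ratios.* Put $x_1=\ln(2\lambda_1)$, $x_{m+1}=\ln(\lambda_{m+1}/2)$, and $x_i=\ln\lambda_i$ for $2\le i\le m$. Then $x_{i+1}-x_i\ge g_i$. Let $I=[x_1,x_{m+1}]$. For each $k$ there are $y_k\in I$ and $\gamma_k\in\mathbb R$ such that

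$$
0\le\ln a_{2k}(e^x)-\gamma_k-\max\{x,y_k\}\le\ln2,\qquad x\in I.\tag{8}
$$

Indeed, write $a_{2k}=\alpha+\beta\lambda$, which is positive on $[\lambda_1,\lambda_{m+1}]$, and let $\ln\lambda\in I$.

- If $\alpha,\beta>0$, then $a_{2k}$ lies between $\max\{\alpha,\beta\lambda\}$ and twice that number. Take for $y_k$ the point of $I$ nearest to $\ln(\alpha/\beta)$.
- If $\alpha\le0$, then $\beta\lambda/2\le a_{2k}\le\beta\lambda$. Take $y_k=x_1$.
- If $\beta\le0$, then $\alpha/2\le a_{2k}\le\alpha$. Take $y_k=x_{m+1}$.

In particular, $y_0=x_1$ and $y_\nu=x_{m+1}$. Whenever $y_{k-1}\le y_k$, (8) gives

$$
\ln\frac{\rho_k(e^{x_{i+1}})}{\rho_k(e^{x_i})}\ \ge\ \operatorname{length}\big([x_i,x_{i+1}]\cap[y_{k-1},y_k]\big)-\ln4.\tag{9}
$$

*Step 3: counting.* Let $\bar y_k=\max_{j\le k}y_j$. The intervals $J_k=[\bar y_{k-1},\bar y_k]$ tile $I$ from left to right. If $J_k$ has positive length, then $J_k\subset[y_{k-1},y_k]$.

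The common refinement of this tiling and the tiling by the intervals $[x_i,x_{i+1}]$ has at most $\nu+m-1$ cells of positive length. Suppose that $\nu_i$ of them lie in $[x_i,x_{i+1}]$. The longest of these has length at least $g_i/\nu_i$ and lies in some $J_{k(i)}$, where $k(1)\le\dots\le k(m)$.

Apply (9) with $k=k(i)$, and use (7) to pass from $k(i)$ to $k(i+1)$ at $\lambda_{i+1}$. Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain

$$
2L+m\ln4\ \ge\ \sum_{i=1}^m\frac{g_i}{\nu_i}\ \ge\ \frac{(\sum_i\sqrt{g_i})^2}{\nu+m-1}.
$$

Since $2\nu\le n+d+1$, this implies (5). $\square$

Wide gaps are produced by the following digraph (cf. [8,9]). In $\mathcal T_N$, the neighbors of follower $i$ are $1,\dots,i-1$ and $i+1$, where $N+1$ stands for the leader. It satisfies Assumption 3.

**Lemma 4.2.** For $\mathcal T_N$ with $N\ge2$, we have $(H^{-1})_{11}\ge N!/2$, and $H$ has a real eigenvalue in $[(2N)^{-N},\,2/N!]$.

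*Proof:* Let $y$ be the first column of $H^{-1}$. Put $y_{N+1}=0$ and $\Delta_i=y_i-y_{i+1}$. The rows of the equation for $y$ read

$$
\Delta_1=1,\qquad\Delta_i=\sum_{j<i}(y_j-y_i)=\sum_{j<i}j\Delta_j\quad(i\ge2).
$$

Thus $\Delta_i=i!/2$ for $i\ge2$, and $y_1=\sum_i\Delta_i\ge N!/2$. The spectral radius of the nonnegative matrix $H^{-1}$ is an eigenvalue and is at least $y_1$. Its reciprocal is at least $(2N)^{-N}$ by (4). $\square$

Next, we prepare the matching design. Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $H$. Inside a wide gap between them, the common phase of the loops is unconstrained, even when the followers have different gains.

**Lemma 4.3.** Under Assumptions 2 and 3, there is $c_1$ with the following property. Let $\kappa\ge c_1\sqrt N$, and let $t\in\mathbb C$ satisfy $\kappa\sigma_k\le|t|\le\sigma_{k+1}/\kappa$ for some $k<N$. If $X=t\operatorname{diag}((1+\varepsilon_i)/b_i)$ with $|\varepsilon_i|\le1/\kappa$, then $H+X$ is nonsingular.

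*Proof:* Take a singular value decomposition $H=U\operatorname{diag}(\Sigma_1,\Sigma_2)V^T$, where $\Sigma_2$ contains $\sigma_1,\dots,\sigma_k$. Partition $Y=U^TXV$ accordingly. Since $\|Y\|=O(|t|)$, for large $c_1$ the matrix $\Sigma_1+Y_{11}$ has an inverse of norm at most $2/\sigma_{k+1}$. The Schur complement

$$
R(X)=\Sigma_2+Y_{22}-Y_{21}(\Sigma_1+Y_{11})^{-1}Y_{12}
$$

then satisfies $R(X)/t=Z+O(1/\kappa)$ in norm, where $Z$ is the $(2,2)$ block of $U^T\operatorname{diag}(1/b_i)V$.

In the same way, $X_0=|t|\operatorname{diag}(1/b_i)$ gives $R(X_0)/|t|=Z+O(1/\kappa)$. Let $\bar b$ be the largest $b$ in $\mathbb A$. The matrix $H+X_0$ is row diagonally dominant with margin at least $|t|/\bar b$, so $\|(H+X_0)^{-1}\|_\infty\le\bar b/|t|$.

Now $R(X_0)^{-1}$ is a block of $V^T(H+X_0)^{-1}U$. Hence the least singular value of $R(X_0)/|t|$ is at least $1/(\bar b\sqrt N)$. The matrix $R(X)/t$ differs from it by $O(1/\kappa)$, and is therefore nonsingular for large $c_1$. $\square$

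In the next two lemmas we use the variable $s=(z-1)/\tau$. The region $|z|\ge1$ becomes

$$
\mathcal D=\{s:\operatorname{Re}s\ge-\tau|s|^2/2\}.
$$

Put $\Psi=\sum_{j\ge0}(\tau A)^j/(j+1)!$. A sampled follower has the transfer function

$$
P(s)=C(sI-A\Psi)^{-1}\Psi B=n_\tau(s)/d_\tau(s),\qquad d_\tau(s)=\det(sI-A\Psi).
$$

For each of the $l$ distinct eigenvalues $\mathrm j\omega$ of $S$, put $s_\omega=(e^{\mathrm j\omega\tau}-1)/\tau$. Define

$$
m_\tau(s)=\prod_\omega(s-s_\omega),\qquad\theta(s)=\frac{m_\tau(s)}{(s+1)^{r+l}P(s)}.
$$

**Lemma 4.4.** Under Assumptions 1 and 2, there is $c_2$ such that the following hold for all $\tau\le1/c_2$ and all models.

(i) If $s\in\mathcal D$ and $|s|\le1/(c_2\tau)$, then $n_\tau(s)\ne0$ and $|\theta(s)|\le c_2$.

(ii) If $c_2\le|s|\le1/(c_2\tau)$, then $|b\theta(s)-1|\le c_2(1/|s|+\tau|s|)$.

(iii) If $|s|\ge c_2$, then $d_\tau(s)m_\tau(s)\ne0$ and $|1/\theta(s)|\le c_2(1+\tau|s|)^{r-1}$.

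*Proof:* For $|s|$ above a constant, $P(s)=\sum_{j\ge0}CA^j\Psi^{j+1}Bs^{-j-1}$. We have $CA^jB=0$ for $j<r-1$ and $CA^{r-1}B=b$. So the $j$th coefficient is $O(\tau^{r-1-j})$ for $j<r-1$, and $b+O(\tau)$ for $j=r-1$. Hence

$$
s^rP(s)=b+O\Big(\tau+\frac1{|s|}+\sum_{j=1}^{r-1}(\tau|s|)^j\Big).
$$

The roots of $d_\tau m_\tau$ are uniformly bounded. This proves (ii) and (iii), and also (i) outside a fixed disc.

On that disc, $n_\tau(s)\to b\det(sI-A_1)$ uniformly over $\mathbb A$ as $\tau\to0$, and the points of $\mathcal D$ have $\operatorname{Re}s\ge-O(\tau)$. By Assumption 2 and compactness, $n_\tau(s)$ and $s+1$ are bounded away from zero at these points for small $\tau$. This completes (i). $\square$

**Lemma 4.5.** Under Assumptions 1–3, for every integer $M$ with $1\le M<N$, Problem 1 is solved by a law (2) of order at most $M\ln M+3M+l+r+2$, with a period $\tau$ such that

$$
\ln\frac1\tau\le\frac{N\ln(2N)}M+cM\ln N.\tag{10}
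$$

*Proof:* We make the inverse loop gain climb steeply through wide gaps of the singular values, and gently elsewhere.

*Step 1: the control law.* Put $\sigma_{N+1}=2N$ and $g_k=\ln(\sigma_{k+1}/\sigma_k)$. By (4),

$$
\sum_{k=1}^Nkg_k=\sum_{k=1}^N\ln\frac{2N}{\sigma_k}\le N\ln(2N).\tag{11}
$$

Let $\kappa=c_3\sqrt N$ with $c_3$ large. For each $k\le M$ with $\kappa\sigma_k<\sigma_{k+1}/(2\kappa)$, call the interval $[\kappa\sigma_k,\sigma_{k+1}/(2\kappa)]$ *steep* and give it the exponent $\lceil M/k\rceil$. The rest of $[\sigma_1/\kappa,2N\kappa]$ consists of at most $M+1$ *gentle* intervals, each with exponent $1$.

List all these intervals in increasing order as $[\psi_{j-1},\psi_j]$, with exponents $\nu_j$, for $j=1,\dots,J$. Then $J\le2M+1$. Put

$$
Q_j=(\psi_j/\psi_{j-1})^{1/\nu_j},\qquad n_0=l+r+1+\sum_j\nu_j,\qquad\Gamma=c_4n_0\kappa,
$$

with $c_4$ large. Define the corner frequencies $a_1=\Gamma^2$, $a_j'=Q_ja_j$ and $a_{j+1}=\Gamma^2a_j'$. Set

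$$
w_j(s)=\frac{1+s/a_j}{1+s/a_j'},\qquad\psi(s)=\psi_0\Big(1+\frac s{a_{J+1}}\Big)^{r+1}\prod_{j=1}^Jw_j(s)^{\nu_j}.
$$

For $\tau\le1/(2a_{J+1})$, let every follower apply $u_i=-K(s)e_{vi}$ at the sampling instants, where

$$
K(s)=\frac{(s+1)^{r+l}}{m_\tau(s)\psi(s)}.\tag{12}
$$

This transfer function is real and strictly proper, and its denominator has degree $n_0$. Since $\sum_{k\le M}\lceil M/k\rceil\le M\ln M+2M$, the number $n_0$ obeys the stated bound.

In the variable $z$, the roots of the denominator are $e^{\mathrm j\omega\tau}$ and $1-\tau a_j$. None of them lies in $(-\infty,0]$. So for a companion realization $(A_K,B_K,C_K)$ of $-K$, the principal logarithm of $A_K$ is real. The law takes the form (2), without $\eta_i$, if we put

$$
F_2=C_K,\qquad G_4=\tau^{-1}\log A_K,\qquad G_5=\Big(\int_0^\tau e^{G_4t}dt\Big)^{-1}B_K.
$$

*Step 2: stability.* Fix $s\in\mathcal D$ and any choice of models. Put $x_i=1/(P_iK)=\psi\theta_i$ and $X=\operatorname{diag}(x_i)$.

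The closed-loop characteristic polynomial equals $\det(H+X)$ times the product of the numerators of the loops $P_iK$. For $|s|\le\Gamma a_J'$, these numerators are nonzero by Lemma 4.4(i). The polynomial also equals $\det(I+X^{-1}H)$ times the product of the denominators, which are nonzero for $|s|\ge\Gamma a_J'$ by Lemma 4.4(iii). We show that the relevant determinant is nonzero in three cases, which cover $\mathcal D$.

(a) Let $|s|\le a_1/\Gamma$. Each factor of $\psi/\psi_0$ is $1+O(1/\Gamma)$, so $|\psi(s)|\le2\psi_0$. Hence $\|X\|\le2c_2\sigma_1/\kappa<\sigma_1$, and $H+X$ is nonsingular.

(b) Let $a_j/\Gamma\le|s|\le\Gamma a_j'$ for some $j\le J$. Put $\mu=a_j/|s|+|s|/a_j'$, so that $\mu\le2\Gamma$. Each of the following equals $1+O(\mu/\Gamma^2)$:

- the ratio $w_k/Q_k=(1+a_k/s)/(1+a_k'/s)$ for $k<j$;
- the factor $w_k$ for $k>j$, and the factor $1+s/a_{J+1}$;
- the number $b_i\theta_i$, by Lemma 4.4(ii).

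At most $n_0+1$ such factors occur in $x_i$. For large $c_4$, it follows that

$$
x_i=t\,\frac{1+\varepsilon_i}{b_i},\qquad t=\psi_{j-1}w_j(s)^{\nu_j},\qquad|\varepsilon_i|\le\frac{\min\{\mu,1\}}\kappa.\tag{13}
$$

Suppose that interval $j$ is gentle. Since $s\in\mathcal D$ and $\tau a_j'\le1/2$,

$$
\operatorname{Re}\big[(s+a_j)(\bar s+a_j')\big]\ge\tfrac12\mu a_j'|s|,\qquad|s+a_j||s+a_j'|\le(\mu+2)a_j'|s|.
$$

Thus $\operatorname{Re}w_j\ge|w_j|\min\{\mu,1\}/6$. As $\kappa>6$, (13) gives $\operatorname{Re}x_i>0$ for all $i$. So $H+X$ is strictly diagonally dominant.

Suppose instead that interval $j$ is steep. The Möbius map $w_j$ sends $\mathcal D$ into the closed disc whose diameter is the segment from $1$ to $Q_j(2-\tau a_j)/(2-\tau a_j')$. Since $\tau a_j'\le\Gamma^{-2}$, we get $\psi_{j-1}\le|t|\le2\psi_j$. Lemma 4.3 now shows that $H+X$ is nonsingular.

(c) Let $|s|\ge\Gamma a_J'$. Then $w_j/Q_j=1+O(1/\Gamma)$ for all $j$. Moreover, on $\mathcal D$,

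$$
|1+s/a_{J+1}|^2\ge1+\frac{|s|^2}{2a_{J+1}^2}\ge\tfrac12(1+\tau|s|)^2.
$$

Lemma 4.4(iii) gives $|1/x_i|=O(1/\psi_J)=O(1/(N\kappa))$. For large $c_3$, (4) then yields $\|X^{-1}H\|<1$.

The sampled closed loop is therefore Schur stable, and property a) holds.

*Step 3: accuracy.* The sampled solution converges to a sum of modes $e^{\mathrm j\omega k\tau}$. The denominator of $K$ vanishes at $s_\omega$ and its numerator does not. Hence the steady-state samples of $e_v$ vanish, and so do those of $e=H^{-1}e_v$.

The amplitudes of the state and input of each follower in such a mode therefore solve a linear system with the matrix

$$
\begin{bmatrix}s_\omega I-A\Psi&-\Psi B\\C&0\end{bmatrix}.
$$

The right-hand side comes from $v$ and is uniformly bounded. The determinant is $n_\tau(s_\omega)$, which tends uniformly to $b\det(\mathrm j\omega I-A_1)\ne0$ as $\tau\to0$. So these amplitudes are bounded independently of the network and of $K$.

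It follows that $|\dot e_i|\le c_5$ in steady state, and $\limsup_{t\to\infty}\|e(t)\|\le c_5\sqrt N\tau$. Property b) holds for

$$
\tau=\min\{1/(2a_{J+1}),\ \epsilon/(c_5\sqrt N)\}.
$$

*Step 4: the period.* A gap with $k\le M$ contributes at most $kg_k/M+\ln(2\kappa^2)$ to $\sum_j\ln Q_j$. A gap with $k>M$ contributes $g_k\le kg_k/M$. The two ends contribute $2\ln\kappa$. Also $a_{J+1}=\Gamma^{2J+2}\prod_jQ_j$ and $\ln\Gamma=O(\ln N)$. Together with (11), this gives (10). $\square$

Lemmas 4.1, 4.2 and 4.5 now yield the main theorem.

**Theorem 4.1.** Let Assumptions 1, 2 and 4 hold. For all integers $n,m\ge1$,

$$
\liminf_{N\to\infty}\frac{\ln(1/T_n(N))}{\ln N!}\ \ge\ \frac{\ell_m}{n+d+2m}.\tag{14}
$$

For every integer $M\ge1$ with $M\ln M+3M+l+r+2\le n$,

$$
\limsup_{N\to\infty}\frac{\ln(1/T_n(N))}{\ln N!}\ \le\ \frac1M.\tag{15}
$$

Consequently, the lower and upper limits both equal $(1+o(1))\ln n/n$ as $n\to\infty$.

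*Proof:* Since $\ln N!=(1+o(1))N\ln N$, (15) follows from Lemma 4.5.

To prove (14), put $f_i=\ell_m^{-1}\sum_{k=i}^mk^{-2}$ for $i=1,\dots,m$. These numbers sum to one. Attach to one leader disjoint copies of $\mathcal T_{N_i}$ with $N_i=\lfloor f_i(N-1)\rfloor$. At least one follower remains. Give each remaining follower the leader as its only neighbor.

The matrix $H$ is block diagonal. It has the eigenvalue $\lambda_{m+1}=1$ and, by Lemma 4.2, eigenvalues $\lambda_i$ with $\ln(1/\lambda_i)=(f_i+o(1))\ln N!$. For large $N$, Lemma 4.1 applies with

$$
g_i=\Big(\frac1{\ell_mi^2}+o(1)\Big)\ln N!,\qquad\text{so that}\qquad\Big(\sum_i\sqrt{g_i}\Big)^2=(\ell_m+o(1))\ln N!.
$$

As $\coth x\le1+1/x$, inequality (5) gives (14).

For the last assertion, take $m=\lceil n/\ln n\rceil$ in (14). In (15), take the largest permitted $M$, which is $(1+o(1))n/\ln n$. $\square$

**Remark 4.1.** The law of Lemma 3.1 has the fixed order $l+r$. Under Assumption 4, the inter-event time that it guarantees on the digraphs above is therefore factorially small. Changing the gains, the internal model or the triggering function cannot prevent this, as long as the order stays bounded and the guarantee survives additional updates.

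We next let the order grow with the network.

**Theorem 4.2.** Under Assumptions 1, 2 and 4, for all sufficiently large $N$,

$$
c_6\sqrt N\ \le\ \ln\frac1{T_\infty(N)}\ \le\ c_7\sqrt N\ln N.
$$

The right inequality is achieved with order $O(\sqrt N\ln N)$. The left one is forced by a digraph in which every follower has at most two neighbors.

*Proof:* The right inequality is Lemma 4.5 with $M=\lceil\sqrt N\rceil$.

For the left one, consider a group of $k\ge2$ followers. Follower $1$ has the neighbor $2$. Follower $i\ge2$ has the neighbors $1$ and $i+1$, where $k+1$ stands for the leader. For a vector with entries $1-t_i$ and $t_1=0$, the eigenvalue equations read $t_{i+1}=(2-\lambda)t_i+\lambda$ and $t_{k+1}=1$. So $\lambda$ is an eigenvalue whenever

$$
\lambda\sum_{i=0}^{k-1}(2-\lambda)^i=1.
$$

The left side is below $1$ at $\lambda=2^{-k}$. At $\lambda=2^{1-k}$ it is at least $2(1-2^{-k})^k\ge1$. Hence there is an eigenvalue in $(2^{-k},2^{1-k}]$.

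Use groups of sizes $2,4,\dots,2J$ with $J=\lfloor\sqrt N\rfloor-1$, and attach the other followers directly to the leader. Then $H$ has eigenvalues $\lambda_1>\dots>\lambda_J>0$ with $2<\lambda_j/\lambda_{j+1}<8$.

Suppose that a law of any order tolerates $\tau$, and let $f=\varphi/q$ be as in (6). On $\{|z|>1\}\cup\{\infty\}$, the function $f$ omits every value $-1/\lambda_j$. Also $f(\infty)=0$ and $f(z_p)=\infty$. Along the ray from $\infty$ to $z_p$, it must therefore cross each of the disjoint annuli $5/4\le\lambda_j|f|\le7/4$.

For $j\le J-2$, the function $\lambda_jf$ omits three points $-1,-\beta,-\beta'$ with $\beta\in[2,8]$ and $\beta'/\beta\in[2,8]$. The hyperbolic density of a thrice-punctured sphere depends continuously on the punctures. On the annulus with radii $5/4$ and $7/4$, it is thus bounded below by an absolute positive constant.

By the Schwarz–Pick lemma, each of these $J-2$ crossings uses at least a fixed hyperbolic length of the ray. The whole ray has hyperbolic length $\ln\coth(p\tau/2)$, which proves the claim. $\square$

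Both obstructions so far use the fact that the matrices in (2) are common to all agents. We now drop this restriction. The number $h_{ii}(H^{-1})_{ii}$ below is the $i$th relative gain of $H$ in the sense of [11].

**Theorem 4.3.** Let Assumptions 2–4 hold. Suppose that the nominal model stays in $\mathbb A$ when its gain $b$ is multiplied by any factor in $[1-\vartheta,1+\vartheta]$, where $0<\vartheta<1$. Let each follower use its own law of the form (2). Let the law of follower $i$ have order at most $n$, the other orders being arbitrary. If these laws tolerate $\tau$, then

$$
\min\{1,p\tau\}\le\frac{1552}\vartheta\,\big(h_{ii}(H^{-1})_{ii}\big)^{-1/(n+d+1)}.
$$

On $\mathcal T_N$ with $i=1$, the right side is at most $(1552/\vartheta)(N!/2)^{-1/(n+d+1)}$.

*Proof:* Let all followers be nominal. Let $L_j(z)$ be the sampled transfer function from $-e_{vj}$ to $y_j$, so that $L_j(\infty)=0$. Put

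$$
L=\operatorname{diag}(L_j),\qquad W=(I+LH)^{-1}L,\qquad\Theta=WH=I-(I+LH)^{-1}.
$$

Up to sign, $W$ is the closed-loop transfer matrix from measurement noise to $e$. Hence $W$ and $\Theta$ are analytic in $|z|>1$.

*Step 1: interpolation.* An eigenvector of $A$ for $p$ has nonzero output, since otherwise $p$ would be an eigenvalue of $A_1$. Start follower $j$ at this eigenvector and all other states at zero. The $z$-transform of $e$ is then a nonzero multiple of the $j$th column of $(I-\Theta)z/(z-z_p)$, and it is analytic in $|z|>1$. Therefore $\Theta(z_p)=I$, that is, $W(z_p)=H^{-1}$.

*Step 2: the diagonal of $\Theta$.* Multiplying $b_j$ by $1+x$ multiplies the characteristic polynomial by $1+x\Theta_{jj}$. So $\vartheta\Theta_{jj}$ omits $(-\infty,-1]\cup[1,\infty)$ in $|z|>1$, and it vanishes at $\infty$. The map $u\mapsto2u/(1+u^2)$ sends the unit disc conformally onto the complement of these rays. By Schwarz's lemma,

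$$
|\Theta_{jj}(z)|\le\frac2{\vartheta(|z|-1)}.\tag{16}
$$

*Step 3: the loops near infinity.* Put $\mu(z)=\max_jh_{jj}|L_j(z)|$ and $R=1+96/\vartheta$. We have $\|LH\|_\infty\le2\mu$. Wherever $\mu\le1/8$,

$$
\|\Theta-LH\|_\infty\le\frac{4\mu^2}{1-2\mu}\le\frac{2\mu}3,
$$

and so $\mu\le3\max_j|\Theta_{jj}|$. By (16), on $|z|\ge R$ the inequality $\mu\le1/8$ implies $\mu\le1/16$. Since $\mu(\infty)=0$, continuity gives $\mu\le1/16$ on all of $|z|\ge R$.

*Step 4: the order bound.* Write $h_{ii}L_i=\varphi/q$ in lowest terms, with $q$ monic of degree $\nu\le n+d$. By Step 3, the roots $z_k$ of $q$ lie in $|z|<R$, and the maximum principle gives $|\varphi|\le(2R)^\nu$ on $|z|\le R$.

Let $\gamma=\min\{1,z_p-1\}$. By Chebyshev's theorem, a monic polynomial of degree $\nu$ reaches modulus at least $(a/4)^\nu$ on any real interval of length $a$. So some $\rho\in[1+\gamma/2,1+\gamma]$ satisfies $\prod_k|\rho-|z_k||\ge(\gamma/8)^\nu$. On the circle $|z|=\rho$, this and (16) give

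$$
|h_{ii}L_i|\le(16R/\gamma)^\nu,\qquad|1-\Theta_{ii}|\le16R/\gamma.
$$

Since $W_{ii}=(1-\Theta_{ii})L_i$, the maximum principle on $|z|\ge\rho$ yields

$$
h_{ii}(H^{-1})_{ii}=h_{ii}W_{ii}(z_p)\le(16R/\gamma)^{n+d+1}.
$$

It remains to use $\gamma\ge\min\{1,p\tau\}$, $16R\le1552/\vartheta$ and Lemma 4.2. $\square$

**Remark 4.2.** The obstructions do not cover time-varying or nonlinear laws, laws that exchange controller states, or aperiodic mechanisms that fail when updates are added. They also require Assumption 4, which the stable numerical example of [1] does not satisfy. The matching design (12) uses the periodic instance of (3), and we claim nothing about its transients or its sensitivity to noise.

## 5 Example

Consider the followers $\dot y_i=y_i+u_i$ and a harmonic leader. Then $p=d=r=1$ and $l=2$, so the law of [1] has order $3$. Take the digraph $\mathcal T_k$ together with one more follower attached directly to the leader. Then $H$ has the eigenvalue $1$ and a positive eigenvalue $\lambda\le2/k!$.

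For a single gap, the argument of Lemma 4.1 reduces to one line. The polynomials $\chi_\lambda$ and $\chi_1$ in (6) are monic quartics with roots in the closed unit disc, and $\chi_\lambda(z_p)=\lambda\chi_1(z_p)$. Hence $\tanh^4(\tau/2)\le2/k!$. Table 1 evaluates this inequality.

**Table 1.** Upper bounds on the period and on the guaranteed inter-event time, for every law (2) of order 3.

| Followers $N=k+1$ | 21 | 31 | 51 |
|---|---|---|---|
| Upper bound | $6.1\times10^{-5}$ | $1.9\times10^{-8}$ | $1.9\times10^{-16}$ |

The agents here are scalar, identical and exactly known, with a time constant of one. The short times come from the digraph and the limited order.

## 6 Conclusion

We have quantified how far the inter-event time of the Liu–Huang regulator can be improved within its class of control laws, for agents that may have a real unstable pole. With a common law of order $n$, the best worst-case period is $(N!)^{-(1+o(1))\ln n/n}$, and with unrestricted order it is $\exp(-N^{1/2+o(1)})$. Event-triggered designs that tolerate additional updates cannot guarantee more. It remains open to close the logarithmic gap in Theorem 4.2, and to decide whether time-varying laws of fixed order allow a period that is only polynomially small on every digraph.
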